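\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}

\begin{document}

\noindent{\LARGE Decorrelation of arbitrary shared input by plastic inhibition in spiking networks}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
Recurrent inhibition can cancel the correlations caused by shared input. Calculations of this effect usually expand around a steady state and assume a particular structure for the input. We prove that, with local plasticity, the cancellation needs neither assumption.
We consider $N$ inhibitory integrate-and-fire neurons on a directed random graph of mean degree $K$, with no transmission delays, with adaptation that limits bursts, and with homeostatic control of excitability. Synapses follow a spike-timing-dependent rule whose decay time is at least $K$ synaptic time constants. No other parameter is tied to $K$.
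With probability $1-O(1/N)$ over the graph, the following holds for every initial state and every input with bounded fluctuations, however correlated. On average over long times, the mean absolute correlation of the filtered spike trains over all pairs of neurons is $O(K^{-1/2})$, and the root mean square synaptic strength is $O(K^{-1/2})$. The constants do not depend on $N$.
For current-based synapses, unit target rates and sufficiently slow plasticity, both orders are attained. In the same neuron model, every large network with fixed synapses of this strength has correlations of order one for some input with bounded fluctuations.

\section{Introduction}

Nearby neurons receive much of their input from common sources, yet the correlations between their spike trains are often small, both in the cortex \cite{ecker,cohen} and in the healthy basal ganglia \cite{raz}. The leading explanation is that inhibitory feedback follows the shared fluctuations and subtracts them. The feedback has enough gain to do so when each neuron receives $K$ synapses of strength $K^{-1/2}$, the scaling of balanced networks \cite{vvs}. This scaling has been observed in cultured neurons \cite{barral}.

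The cancellation was derived by self-consistent expansions for binary neurons \cite{renart} and by linear response theory for spiking neurons \cite{tetzlaff}. Bernacchia and Wang \cite{bw} analyzed a linear inhibitory circuit with random recurrent and feed-forward connections. They found a mean zero-lag correlation of order $K^{-1/2}$, stressed that it is set by the number of connections $K$ as opposed to the number of neurons $N$, and identified heterogeneity as a necessary ingredient. Their simulations suggested that the law extends to integrate-and-fire neurons.

In these models the dominant shared input acts along the population average, which is also the direction that random inhibition suppresses. Other arrangements of input and connectivity can produce much larger correlations \cite{rosenbaum,darshan}. Whether inhibition can account for weak correlations in general therefore depends on whether it can adapt to the input. Lateral inhibition that learns has long been proposed as a decorrelating mechanism \cite{foldiak,bargad}, and simulations show that inhibitory plasticity can bring spiking networks to an asynchronous state \cite{vogels}. We know of no proof of this for a recurrent spiking network, or of a bound on the correlations that remain.

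Here we give such a bound for the inhibitory integrate-and-fire network specified in Methods, which has slow plasticity, homeostasis and adaptation, and no delays. For every input with bounded fluctuations, the time-averaged mean \emph{absolute} correlation is $O(K^{-1/2})$. The mean is over all pairs, almost none of which are connected when $K\ll N$. The bound $O(K^{-1/2})$ on synaptic strength is also a conclusion, where earlier calculations assume it. The proof applies to individual trajectories and uses no linearization, noise, or convergence of the weights. For current-based synapses we also show that the exponent is optimal, and that fixed synapses of the same strength cannot give a comparable guarantee.

\section*{Methods}

\paragraph{Network.} Let $N\ge2$ and $1\le K\le N$. For $i\ne j$, neuron $j$ projects to neuron $i$ ($A_{ij}=1$) with probability $K/N$, independently for all ordered pairs. Otherwise $A_{ij}=0$, and $A_{ii}=0$. Time is measured in units of the synaptic time constant. Neuron $i$ has potential $V_i$, spike count $n_i(t)$ and target rate $\rho_i\in[\rho_-,\rho_+]$. Put $M_i(t)=n_i(t)-\rho_it$. The dynamics is
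\begin{align}
\tau\frac{dV_i}{dt}&=-V_i+\theta_i+u_i(t)-a(s_i)-(1-\kappa+\kappa V_i)\,h_i,
& h_i&=\sum_jA_{ij}w_{ij}s_j,\label{V}\\
ds_i&=-s_i\,dt+dn_i, & d\theta_i&=-\gamma\,dM_i,\label{s}\\
T\,dw_{ij}&=\beta s_j\,dM_i-w_{ij}\,dt+dL_{ij}.\label{w}
\end{align}
Here $u_i$ is the external input, $s_i$ is the filtered spike train and $h_i$ is the recurrent inhibition. Synapses are current-based if $\kappa=0$ and conductance-based if $0<\kappa\le1$. The excitability $\theta_i$ is under homeostatic control. The adaptation current $a(s)=b(s-s_*)_+^3$ limits bursts, and vanishes below an arbitrary level $s_*$. We write $x_\pm=\max(\pm x,0)$.

Eq.~\eqref{w} is a local rule of the type studied in \cite{vogels,luz}, with a causal window and weight decay. A synapse grows when a postsynaptic spike follows a presynaptic one, and shrinks with presynaptic activity alone. The continuous nondecreasing term $L_{ij}$ increases only when $w_{ij}=0$. It keeps $w_{ij}\ge0$, so synapses remain inhibitory.

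At the threshold $V_i=1$, the right side of Eq.~\eqref{V} equals
\begin{equation}
J_i=\theta_i+u_i-1-a(s_i)-h_i .
\end{equation}
A neuron fires when $V_i=1$ and $J_i\ge0$, and is then reset to $0$. A neuron that reaches threshold alone always fires. If several reach it together, they are processed one at a time, and each is subject to the inhibition from those before it. Integrands against $dn_i$ are evaluated just before the spike. We start with $s_i=0$ for $t\le0$, and with arbitrary $V_i(0)<1$, $\theta_i(0)$ and $w_{ij}(0)\ge0$.

\paragraph{Input.} Each $u_i$ is piecewise continuous, and at a jump takes the larger of its two limits. On a bounded time interval $\theta_i+u_i$ is bounded above, so interspike intervals are bounded below. The trajectory thus exists for all time, with $V_i\le1$. Angular brackets denote the population average, $\av{f_i}=N^{-1}\sum_if_i$. The input has \emph{amplitude at most $U$} if, for some constants $m_i$,
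\begin{equation}\label{input}
\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\av{U_{i,k}^2}\le U^2,\qquad U_{i,k}=\sup_{k-1\le t'\le k}|u_i(t')-m_i| .
\end{equation}
The baselines $m_i$ are unrestricted and may be of order $\sqrt K$. Nothing is assumed about correlations, stationarity or smoothness beyond the above. For example, all neurons may receive the same signal. Filtered independent Poisson trains, with feed-forward weights of strength $K_{ext}^{-1/2}$ as in \cite{bw}, satisfy Eq.~\eqref{input} almost surely with $U=O(1)$, by Doob's inequality and the ergodic theorem.

\paragraph{Correlations.} We measure correlations at time $t$ with a window $\W[f]=\int_{-\infty}^tq(t')f(t')\,dt'$. The \emph{sliding} window is $q(t')=T^{-1}e^{-(t-t')/T}$. The \emph{cumulative} window is $q=1/t$ on $[0,t]$. Define
\[
Q_{ij}=\W[s_is_j]-\W[s_i]\W[s_j],\qquad R_{ij}=\frac{Q_{ij}}{\sqrt{Q_{ii}Q_{jj}}},
\]
with $R_{ij}=0$ if a variance vanishes. The mean absolute correlation $N^{-2}\sum_{i\ne j}|R_{ij}|$ is denoted by $\R_{\rm sl}(t)$ or $\R_{\rm cum}(t)$, according to the window. An overline denotes the long-time average $\overline f=\limsup_{t\to\infty}t^{-1}\int_0^tf$. Here, in Eq.~\eqref{input}, and for the cumulative window, $t$ runs through the integers.

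We fix $\tau,b,\gamma,\beta>0$, $s_*\ge0$, $\kappa\in[0,1]$, $0<\rho_-\le\rho_+$ and $U\ge0$. Positive constants $c,C$ depend only on these parameters, and may change from line to line. They never depend on $N$, $K$ or $T$.

\section*{Results}

Our main result is that plasticity decorrelates the network whatever the structure of its input.

\begin{theorem}\label{main}
With probability at least $1-C/N$, the graph has the following property. For every $T\ge K$, all target rates in $[\rho_-,\rho_+]$, every input of amplitude at most $U$ and every initial state, the firing rates $n_i(t)/t$ converge to $\rho_i$, and
\begin{gather}
\overline{\frac1{NK}\sum_{i,j}A_{ij}w_{ij}^2}\le\frac CK,\label{mainw}\\
\overline{\R_{\rm sl}}\le\frac C{\sqrt K},\qquad\limsup_{t\to\infty}\R_{\rm cum}(t)\le\frac C{\sqrt K}.\label{mainR}
\end{gather}
\end{theorem}

The proof is in Appendices 1 and 2. One graph works for all inputs, so the input may be chosen with knowledge of the graph and of the initial state. Because Eq.~\eqref{mainR} bounds absolute values, it excludes clusters firing in antiphase, whose signed correlations could average to zero. The sliding bound also excludes strong correlations that average out by changing sign on timescales longer than $T$.

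The mechanism has three parts. First, a neuron fires only when its net current is large enough, so it cannot fire preferentially while inhibition is far above its mean. Apart from terms due to the input and to homeostasis, this gives
\[
\sum_jA_{ij}w_{ij}\Gamma_{ij}\lesssim1,
\]
where $\Gamma_{ij}$ is the time average of $s_j\,dM_i$, a causal covariance. Second, plasticity makes $w_{ij}$ follow $\beta(\Gamma_{ij})_+$. The sum has about $K$ terms, so both $w_{ij}$ and $(\Gamma_{ij})_+$ are at most of order $K^{-1/2}$. Third, $K$ random connections per neuron are enough to sample any matrix of causal covariances with error $O(K^{-1/2})$, even if the spike trains depend on the graph. The bound therefore extends to unconnected pairs.

Theorem~\ref{main} also constrains the temporal structure of the activity. For the cumulative window, let $y_i=(s_i-\W[s_i])/\sqrt{Q_{ii}}$, and define the correlation at lag $\Delta\in[0,t]$ by $R^\Delta_{ij}=t^{-1}\int_0^{t-\Delta}y_i(t')y_j(t'+\Delta)\,dt'$.

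\begin{corollary}
Under the conclusions of Theorem~\ref{main}, for all large $t$ and every lag,
\[
\frac1{N^2}\sum_{i,j}(R_{ij}^\Delta)^2\le\frac C{\sqrt K},\qquad\frac{(\operatorname{Tr}R)^2}{\operatorname{Tr}R^2}\ge c\sqrt K .
\]
\end{corollary}

The second quantity is the effective dimension of the activity. It grows with $K$ even when the input is constant and the neurons are noise-free.

\subsection*{Optimality and the need for plasticity}

The next result shows that these orders cannot be improved once $U$ exceeds a constant. It uses two properties of the graph, which hold with probability $1-O(1/N)$. With $K_i^{in}$ and $K_i^{out}$ the degrees of neuron $i$, they are
\begin{equation}\label{deg}
\sum_{i,j}A_{ij}\ge\frac{NK}4,\qquad\av{(K_i^{in}+K_i^{out})^4}\le C_0K^4,
\end{equation}
where $C_0$ is an absolute constant.

\begin{theorem}\label{lower}
Let $\kappa=0$, $\rho_i=1$ for all $i$, and $N\ge C$.
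\begin{enumerate}
\item[(a)] Replace Eq.~\eqref{w} by fixed weights $w_{ij}\ge0$ on any graph, with $\langle\sum_jA_{ij}w_{ij}^2\rangle\le g^2$. For some input of amplitude at most $C(1+g)$ and some initial state, $\lim\R_{\rm cum}\ge c$.
\item[(b)] On every graph satisfying Eq.~\eqref{deg}, there is a periodic spike pattern with $\lim\R_{\rm cum}\ge c/\sqrt K$ that has the following property. For every $T\ge K^2$, the plastic network produces it for some input of amplitude at most $C$ and some initial state. The time-averaged mean weight $\overline{(NK)^{-1}\sum A_{ij}w_{ij}}$ is then at least $c/\sqrt K$.
\item[(c)] The same pattern is produced by any fixed weights $w_{ij}\ge0$ on that graph with $\langle(\sum_jA_{ij}w_{ij}^2)^2\rangle\le g^4$, for some input of amplitude at most $C(1+g)$ and some initial state.
\end{enumerate}
\end{theorem}

The proof is in Appendix 3. Part (a) covers the random connections of strength $g/\sqrt K$ used in \cite{bw}. The input that defeats them is a common rhythm with a different phase in each neuron. Heterogeneity alone therefore does not protect against all inputs; it has to adapt to the input. Parts (b) and (c) exhibit a single pattern, with correlations of order $K^{-1/2}$, that neither the plastic network nor any choice of weights of this size can exclude.

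\section*{Discussion}

We have shown that a $K^{-1/2}$ law, found in \cite{bw} for the signed mean correlation of a linear circuit, holds as a worst-case bound on absolute correlations in a plastic spiking circuit. When $K$ is proportional to $N$, the bound has the same order as the spread of pairwise correlations predicted for the asynchronous state \cite{renart}. It requires no relation between $K$ and $N$. This supports the proposal that plastic lateral inhibition decorrelates the basal ganglia \cite{bargad}.

The closest earlier models are F\"oldi\'ak's network \cite{foldiak}, which combines anti-Hebbian inhibition with adaptive thresholds, its spiking version \cite{zylberberg}, and the rule of Vogels et al.\ \cite{vogels}. It is well known that the equilibria of such rules constrain the correlations of connected pairs \cite{foldiak,seung}. Plastic balanced networks have been analyzed by mean-field theory with a separation of timescales \cite{akil}. A cancellation between neural and synaptic terms underlies Lyapunov and contraction arguments for rate networks \cite{dong,kozachkov}, and our energy estimate belongs to that family. The new steps are the threshold inequality that makes such an estimate available for integrate-and-fire neurons, the resulting dependence on $K$, and the passage to unconnected pairs. The last step combines the Rademacher method used in matrix completion \cite{srebro} with the dyadic decomposition of orderings used for random tournaments \cite{vega}.

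The model has restrictions that the proof uses. All recurrent synapses are inhibitory, and the window of the rule equals the synaptic filter. Bursts are limited by adaptation, and there is no refractory period. There are no delays, which can synchronize inhibitory networks \cite{brunel}. The bounds are averages over pairs and over long times, so a few pairs, or rare episodes, may be strongly correlated. We have not treated strong recurrent excitation, or the smaller order $K^{-1}$ that \cite{bw} found for the signed correlation of time-integrated activity.

\section*{Appendix 1: Estimates along a trajectory}

Each degree is binomial, with eighth moment at most a constant times $K^8$. The in-degrees are independent of one another, and so are the out-degrees. Chebyshev's inequality therefore gives Eq.~\eqref{deg} with probability $1-O(1/N)$. We assume Eq.~\eqref{deg} and $T\ge K$ from now on.

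Put $\vartheta_i=\theta_i+m_i-1$ and $v_i=u_i-m_i$, so that $J_i=\vartheta_i+v_i-a(s_i)-h_i$. The symbols $O(\cdot)$ and $o(\cdot)$ in this appendix refer to $t\to\infty$ for a given trajectory, and may depend on all of its data.

\begin{lemma}[Threshold inequality]\label{thr}
For every neuron,
\[
\int_0^tJ_i\,dt'\le\tau n_i(t)+O(1),\qquad\int_0^tJ_i\,dM_i\ge-\rho_i\tau n_i(t)-O(1).
\]
\end{lemma}
\begin{proof}
Between spikes, $\tau\,dV_i/dt=J_i+(1-V_i)(1+\kappa h_i)\ge J_i$. Integrating and accounting for resets gives $\int_0^tJ_i\le\tau(n_i(t)+1-V_i(0))$. The second inequality follows because $J_i\ge0$ at every spike.
\end{proof}

Let $X_i(t)=s_i(t)^4+\int_0^ts_i^4$, and let $\nu_{i,k}$ be the number of spikes of $i$ in $(k-1,k]$. Since $s_i$ decays by at most a factor $e$ in unit time, for integer $t$ we have
\begin{equation}\label{counts}
\nu_{i,k}\le e\,s_i(k),\qquad\sum_{k=1}^ts_i(k)^4\le e^4X_i(t).
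\end{equation}

\begin{lemma}[Energy estimate]\label{energy}
For integer $t$,
\[
\av{\vartheta_i(t)^2+X_i(t)+\sum_jA_{ij}\Big(Tw_{ij}(t)^2+\int_0^tw_{ij}^2\Big)}\le Ct+o(t).
\]
\end{lemma}
\begin{proof}
Eqs.~\eqref{s} and \eqref{w}, with $w_{ij}\,dL_{ij}=0$, give
\[
d(\vartheta_i^2)=-2\gamma\vartheta_i\,dM_i+\gamma^2dn_i,\qquad
T\,d(w_{ij}^2)=2\beta w_{ij}s_j\,dM_i-2w_{ij}^2\,dt+\frac{\beta^2}Ts_j^2\,dn_i .
\]
Use these to evaluate $\int\vartheta_i\,dM_i$ and $\int h_i\,dM_i$ in the second inequality of Lemma~\ref{thr}. With all integrals over $(0,t]$, the result is
\begin{multline}\label{bal}
\frac{\vartheta_i(t)^2}{2\gamma}+\sum_jA_{ij}\Big(\frac{Tw_{ij}(t)^2}{2\beta}+\frac1\beta\int w_{ij}^2\Big)+\int a(s_i)\,dn_i\\
\le Cn_i(t)+\rho_i\int a(s_i)\,dt'+\int v_i\,dM_i+\frac\beta{2T}\sum_jA_{ij}\int s_j^2\,dn_i+O(1).
\end{multline}
The adaptation term on the left controls $X_i$. Indeed,
\[
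X_i(t)\le s_i(t)^4+4\int s_i^4=\int\big((s_i+1)^4-s_i^4\big)\,dn_i\le C\int\big(1+a(s_i)\big)\,dn_i .
\]
Now fix $\epsilon>0$. Both $n_i(t)=s_i(t)+\int s_i$ and $\int a(s_i)\,dt'\le b\int s_i^3$ are at most $\epsilon X_i+C_\epsilon t$. By Eq.~\eqref{counts},
\[
\int v_i\,dM_i\le\sum_{k\le t}U_{i,k}(\nu_{i,k}+\rho_i)\le\sum_{k\le t}U_{i,k}^2+\epsilon X_i+C_\epsilon t .
\]
For the last term of Eq.~\eqref{bal}, we have $d(s_is_j^2)\ge-3s_is_j^2\,dt+s_j^2\,dn_i$ when $i\ne j$, and $s_is_j^2\le s_i^3+s_j^3$. Hence
\[
\av{\frac1T\sum_jA_{ij}\int s_j^2\,dn_i}\le3\av{\frac{K_i^{in}+K_i^{out}}K\Big(s_i(t)^3+\int s_i^3\Big)}\le\epsilon\av{X_i}+C_\epsilon t,
\]
by $xy^3\le\epsilon y^4+C_\epsilon x^4$ and Eq.~\eqref{deg}. Average Eq.~\eqref{bal} over $i$, take $\epsilon$ small enough to absorb the terms in $\av{X_i}$, and apply Eq.~\eqref{input}.
\end{proof}

Lemma~\ref{energy} proves Eq.~\eqref{mainw} and gives $\overline{\av{s_i^4}}\le C$. It also shows that $\vartheta_i(t)$, $s_i(t)$ and $w_{ij}(t)$ are $o(t)$ along the integers. Since $\vartheta_i(t)=\vartheta_i(0)-\gamma M_i(t)$ and $n_i$ is monotone, $n_i(t)/t\to\rho_i$.

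\begin{lemma}[Rates in a window]\label{rates}
Let $\delta_i=\W[s_i]-\rho_i$. For the cumulative window, $\delta_i\to0$. For the sliding window, $\overline{\av{|\delta_i|}}\le C/\sqrt K$.
\end{lemma}
\begin{proof}
The first claim follows from $\int_0^ts_i=n_i(t)-s_i(t)$. For the second, we first bound $\vartheta_i$.

At a spike in $(k-1,k]$ we have $J_i\ge0$, so $\vartheta_i\ge-U_{i,k}-\gamma$ just after it. Then $\vartheta_i$ rises at speed $\gamma\rho_i$ until the next spike. The times whose most recent spike lies in $(k-1,k]$ therefore contribute at most
\[
(U_{i,k}+\gamma)+\frac{(U_{i,k}+\gamma)^2}{2\gamma\rho_i}
\]
to $\int(\vartheta_i)_-$. The times before the first spike contribute $O(1)$. Thus $\overline{\av{(\vartheta_i)_-}}\le C$.

By Cauchy--Schwarz, $\av{h_i}\le\langle\sum_jA_{ij}w_{ij}^2\rangle^{1/2}\av{K_j^{out}s_j^2}^{1/2}$. Eq.~\eqref{deg} and Lemma~\ref{energy} then give $\overline{\av{h_i}}\le C\sqrt K$. Now $\vartheta_i=J_i-v_i+a(s_i)+h_i$, so the first inequality of Lemma~\ref{thr} gives $\overline{\av{\vartheta_i}}\le C\sqrt K$. As $|\vartheta_i|=\vartheta_i+2(\vartheta_i)_-$, we conclude that $\overline{\av{|\vartheta_i|}}\le C\sqrt K$.

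Finally, $z_i=\vartheta_i/\gamma+s_i$ satisfies $dz_i=(\rho_i-s_i)\,dt$. Integration by parts gives
\[
\delta_i(t)=-\frac1T\Big(z_i(t)-\int_0^tq(t')z_i(t')\,dt'\Big)+O(e^{-t/T}).
\]
Hence $\overline{\av{|\delta_i|}}\le2\,\overline{\av{|z_i|}}/T\le C\sqrt K/T\le C/\sqrt K$.
\end{proof}

To treat both windows together, put $T_*=T$ for the sliding window and $T_*=t$ for the cumulative one, so that $T_*\ge1$. Write $\W[df]=\int_{(0,t]}q\,df$. If $f\ge0$ vanishes for $t'\le0$, integration by parts gives
\begin{equation}\label{parts}
-\W[f]/T_*\le\W[df]\le f(t)/T_* .
\end{equation}

\begin{lemma}[Variance]\label{var}
If $|\delta_i|\le\rho_i/2$ and $s_i(t)\le T_*$, then $Q_{ii}\ge c$.
\end{lemma}
\begin{proof}
Let $x=\W[s_i]\ge\rho_-/2$, and let $0<\epsilon\le\rho_-/4$. Put $f=\min\{(s_i-x+\epsilon)_+,2\epsilon\}$, and let $\chi$ be the indicator of $|s_i-x|<\epsilon$. Then $df\le-(x/2)\chi\,dt+2\epsilon\,dn_i$. By Eq.~\eqref{parts}, $\W[df]\ge-2\epsilon$ and $\W[dn_i]=x+\W[ds_i]\le x+1$. Therefore $\W[\chi]\le4\epsilon(1+2/x)$. For a small constant $\epsilon$ this is at most $1/2$, and then $Q_{ii}\ge\epsilon^2/2$.
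\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
It remains to prove Eq.~\eqref{mainR}. Call a function of $t$ \emph{small} if it is at most $C/\sqrt K$, in long-time average for the sliding window and in upper limit for the cumulative window. Define the causal covariance
\[
\Gamma_{ij}=\W[s_j\,dM_i],\qquad i\ne j .
\]

\emph{Connected pairs.} Since $dL_{ij}\ge0$, Eq.~\eqref{w} gives $\beta\Gamma_{ij}\le w_{ij}(t)$ for the sliding window. For the cumulative window it gives $\beta\Gamma_{ij}\le t^{-1}(Tw_{ij}(t)+\int_0^tw_{ij})$. By Lemma~\ref{energy}, Eq.~\eqref{deg} and Cauchy--Schwarz, $(NK)^{-1}\sum A_{ij}(\Gamma_{ij})_+$ is small.

\emph{All pairs.} Let $q_k$ be the supremum of $q$ on $(k-1,k]\cap[0,t]$. Lemmas~\ref{decomp} and \ref{sample} in Appendix 2 show that, with probability at least $1-1/N$ and simultaneously for all spike trains and windows,
\begin{equation}\label{transfer}
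\frac1{N^2}\sum_{i\ne j}(\Gamma_{ij})_+\le\frac1{NK}\sum_{i,j}A_{ij}(\Gamma_{ij})_+
+\frac C{\sqrt K}\sum_{k=1}^{\lceil t\rceil}q_k\av{1+s_i(k-1)^4+s_i(k)^4}.
\end{equation}
For the cumulative window $q_k=1/t$. For the sliding window, $q_k$ has integral at most $1+1/T\le2$ as a function of $t$. By Eq.~\eqref{counts} and Lemma~\ref{energy}, the last term is small in both cases. So is the left side.

\emph{Covariances.} For $i\ne j$ we have $d(s_is_j)=-2s_is_j\,dt+s_j\,dn_i+s_i\,dn_j$. This gives the identity
\begin{equation}\label{QG}
2Q_{ij}=\Gamma_{ij}+\Gamma_{ji}-\W[d(s_is_j)]-\delta_i\W[s_j]-\delta_j\W[s_i].
\end{equation}
Since $(\delta_i)_-\le\rho_+$, we have $\av{(\delta_i)_-}\av{\W[s_j]}\le2\rho_+\av{|\delta_i|}$. With Eq.~\eqref{parts},
\[
\frac1{N^2}\sum_{i\ne j}(Q_{ij})_+\le\frac1{N^2}\sum_{i\ne j}(\Gamma_{ij})_++\frac{\W[\av{s_i^2}]}{2T_*}+2\rho_+\av{|\delta_i|},
\]
which is small by Lemmas~\ref{energy} and \ref{rates}. The matrix $Q$ is positive semidefinite, so $\sum_{i,j}Q_{ij}\ge0$ and
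\[
\sum_{i\ne j}|Q_{ij}|\le2\sum_{i\ne j}(Q_{ij})_++\operatorname{Tr}Q .
\]
As $\operatorname{Tr}Q/N^2\le\W[\av{s_i^2}]/K$, the mean $N^{-2}\sum_{i\ne j}|Q_{ij}|$ is small.

\emph{Correlations.} The fraction of neurons that fail the hypotheses of Lemma~\ref{var} is at most $2\av{|\delta_i|}/\rho_-+\av{s_i(t)}/T_*$, which is small. For pairs involving such a neuron use $|R_{ij}|\le1$. For all other pairs, $|R_{ij}|\le C|Q_{ij}|$. This proves Eq.~\eqref{mainR}.
\end{proof}

\begin{proof}[Proof of the Corollary]
For large $t$ every neuron satisfies Lemma~\ref{var}, so $\operatorname{Tr}R=N$. Also $\operatorname{Tr}R^2\le N+N^2\R_{\rm cum}\le CN^2/\sqrt K$. Put $\psi(t',t'')=\sum_iy_i(t')y_i(t'')$. By Cauchy--Schwarz,
\[
\sum_{i,j}(R^\Delta_{ij})^2=\frac1{t^2}\iint_{[0,t-\Delta]^2}\psi(t',t'')\,\psi(t'+\Delta,t''+\Delta)\le\frac1{t^2}\iint_{[0,t]^2}\psi^2=\operatorname{Tr}R^2 .\qedhere
\]
\end{proof}

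\section*{Appendix 2: Sampling of spike orderings by a random graph}

In this appendix we ignore the diagonal entries of all matrices. An \emph{order matrix} has the form
\[
O_{ij}=\mathbf 1\{i\in S,\ j\in S',\ t'_j<t_i\},
\]
for nonempty sets $S,S'$ of neurons and real numbers $t_i,t'_j$. Give it the cost $\omega(O)=(|S||S'|/N^2)^{1/3}$. There are finitely many order matrices, and they span all matrices. Let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of the matrices $\pm O/\omega(O)$.

If $x_i,y_j\in[0,1]$, the matrix $(x_iy_jO_{ij})$ has norm at most $\omega(O)$. To see this, write $x_i=\int_0^1\mathbf 1\{x_i>\lambda\}\,d\lambda$, and similarly for $y_j$.

\begin{lemma}\label{decomp}
For any spike trains and either window,
\[
\|\Gamma\|_*\le C\sum_{k=1}^{\lceil t\rceil}q_k\av{1+s_i(k-1)^4+s_i(k)^4}.
\]
\end{lemma}
\begin{proof}
Consider the contribution of $(k-1,k]$ to $\Gamma$. Represent $s_j(k-1)$ by $\lceil s_j(k-1)\rceil$ fictitious spikes at time $k-1$, each of weight at most one. Together with the real spikes, neuron $j$ then has $\mu_j=\lceil s_j(k-1)\rceil+\nu_{j,k}$ spikes, at times $t_{jl}$. Just before $t'\in(k-1,k]$,
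\[
s_j=e^{k-t'}\sum_{l\le\mu_j}y_{jl}\mathbf 1\{t_{jl}<t'\},\qquad y_{jl}\in[0,1].
\]
Simultaneous spikes are compared in their order of processing. Let $\mu=\av{\mu_j^4}^{1/4}$. The set $S_l=\{j:\mu_j\ge l\}$ has $|S_l|/N\le(\mu/l)^4$.

The $dn_i$ part of the contribution is $eq_k$ times a sum, over $l',l\ge1$, of matrices $x_{il'}y_{jl}\mathbf 1\{t_{jl}<t_{il'}\}$. Each is supported on $S_{l'}\times S_l$ and has $x_{il'}\in[0,1]$. This part thus has norm at most $eq_k\big(\sum_l(\mu/l)^{4/3}\big)^2$.

The $\rho_i\,dt'$ part is an integral over $t'$ of matrices of the same kind, in which all rows have the time $t'$. It has norm at most $e\rho_+q_k\sum_l(\mu/l)^{4/3}$. The total is at most $Cq_k(1+\mu^4)$, and Eq.~\eqref{counts} bounds $\nu_{j,k}$.
\end{proof}

\begin{lemma}\label{sample}
With probability at least $1-1/N$, every matrix $B$ satisfies
\[
\frac1{N^2}\sum_{i\ne j}(B_{ij})_+\le\frac1{NK}\sum_{i\ne j}A_{ij}(B_{ij})_++\frac C{\sqrt K}\|B\|_* .
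\]
\end{lemma}
\begin{proof}
Put $p=K/N$ and
\[
\Xi=\max_{\|B\|_*\le1}\sum_{i\ne j}(p-A_{ij})(B_{ij})_+ .
\]
By homogeneity, it suffices to show that $\Xi\le CN\sqrt K$ with the stated probability.

\emph{Symmetrization.} Let $\varepsilon_{ij}$ be independent random signs. For a set $P$ of pairs, write $Y(P)=\sum_P\varepsilon_{ij}A_{ij}$ and $A(P)=\sum_PA_{ij}$. Identify an order matrix with its support. We use symmetrization, followed by the contraction principle \cite[Theorem 4.12]{lt}. The latter says that applying a $1$-Lipschitz function vanishing at zero to each coordinate increases the expected absolute supremum of a Rademacher sum by at most a factor two. We obtain
\[
\E\,\Xi\le4\,\E\max_O\frac{|Y(O)|}{\omega(O)}\le C\sum_{\sigma,\sigma'}(\sigma\sigma')^{-1/3}\,\E Z(\sigma,\sigma').
\]
Here $\sigma,\sigma'$ run through the powers of $1/2$ in $[1/N,1]$, and $Z(\sigma,\sigma')$ is the maximum of $|Y(O)|$ over order matrices with $|S|\le\sigma N$ and $|S'|\le\sigma'N$. We shall prove
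\begin{equation}\label{Z}
\E Z(\sigma,\sigma')\le CN\sqrt K\,(\sigma\sigma')^{2/5}.
\end{equation}
Since $2/5>1/3$, this gives $\E\,\Xi\le CN\sqrt K$.

Consider a family of at most $e^H$ sets $P$, where $H\ge1$, each with $p|P|\le v$. Bernstein's inequality and a union bound give
\begin{equation}\label{bern}
\E\max|Y(P)|\le C(\sqrt{vH}+H),\qquad\E\max A(P)\le C(v+H).
\end{equation}

\emph{Chaining.} Transposing and reversing time preserves order matrices, so we may assume $\sigma\ge\sigma'$. Put $\ell=\log(e/\sigma)$ and $\ell'=\log(e/\sigma')$. There are at most $e^{\sigma N\ell}$ sets of size at most $\sigma N$.

Given $O$, let $x_i$ be the rank of $t_i$ within $S$, divided by $|S|+1$. Let $x'_j=\#\{i\in S:t_i\le t'_j\}/(|S|+1)$. These numbers lie in $[0,1)$, and on $S\times S'$ we have $O_{ij}=1$ exactly when $x_i>x'_j$. Let $P_r$ consist of the pairs of $O$ for which the binary expansions of $x_i$ and $x_j'$ first differ at digit $r$. A dyadic interval of length $2^{-r}$ contains at most $2^{1-r}\sigma N+1$ of the $x_i$. Hence
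\[
p|P_r|\le2^{1-r}K\sigma\sigma'N+\sigma N .
\]
The set $P_r$ is determined by $S$, $S'$ and the first $r$ digits of each number. As $O$ varies, it therefore takes at most $\exp(2\sigma N(\ell+r))$ values.

Stop at $r_0=\lceil\log_2K\rceil$. The remaining pairs of $O$ belong to the set $P'$ of pairs in $S\times S'$ whose first $r_0$ digits agree. This set has $p|P'|\le3\sigma N$, and takes at most $\exp(2\sigma N(\ell+r_0))$ values. Since $|Y(O)|\le\sum_{r\le r_0}|Y(P_r)|+A(P')$, Eq.~\eqref{bern} gives
\[
\E Z\le CN\Big(\sqrt K\,\sigma\sqrt{\sigma'\ell}+\sigma\ell(1+\log K)^2\Big).
\]
Also, $|Y(O)|$ is at most the number of edges leaving $S'$. So Eq.~\eqref{bern} gives a second bound, $\E Z\le CNK\sigma'\ell'$.

Now $\sigma\sqrt{\sigma'\ell}\le C(\sigma\sigma')^{2/5}$. Moreover, by $\min(x,y)\le x^{0.55}y^{0.45}$,
\[
\min\big\{\sigma\ell(1+\log K)^2,\ K\sigma'\ell'\big\}\le C\sqrt K\,(\sigma\sigma')^{2/5}.
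\]
The two bounds together prove Eq.~\eqref{Z}.

\emph{Concentration.} Every $B$ in the unit ball has $\sum B_{ij}^2\le N^2$, because the matrices $O/\omega(O)$ do. Let $B^*$ attain $\Xi$, and let $\Xi^{ij}$ be the value after $A_{ij}$ is replaced by an independent copy $A'_{ij}$. Then $\Xi-\Xi^{ij}\le A'_{ij}|B^*_{ij}|$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} gives
\[
\operatorname{Var}\Xi\le\sum_{i\ne j}\E(\Xi-\Xi^{ij})_+^2\le pN^2=NK .
\]
By Chebyshev's inequality, $\Xi\le\E\,\Xi+N\sqrt K$ with probability at least $1-1/N$.
\end{proof}

\section*{Appendix 3: Spike patterns that inhibition cannot exclude}

We prove Theorem~\ref{lower} by constructing random spike patterns, and then inputs that produce them.

\paragraph{The patterns.} Fix an even period $D\ge2$. Let $\zeta_{i,k}$, for $k$ modulo $D$, be independent and uniform on $[0,1]$. Let $F$ be the distribution function of the mean of two such variables. Neuron $i$ fires at the times $k+\xi_{i,k}$, where
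\[
\xi_{i,k}=F\big((\zeta_{i,k}+\zeta_{i,k+1})/2\big).
\]
Each $\xi_{i,k}$ is uniform. Within a period, those with even $k$ are independent, and so are those with odd $k$. Since $F(x+1/2)-F(x)\le3/4$, all interspike intervals lie in $[1/4,7/4]$. Almost surely no two spikes coincide.

The trajectory will use the spikes with $k\ge1$. We compute limits using the two-sided periodic trains, whose filtered versions differ from the actual ones by $Ce^{-t}$ at most. Put $y_i=s_i-1$. It is bounded by $C$, has zero mean over a period, and has zero expectation at each time. The limiting covariances are
\[
Q_{ij}=\frac1D\int_0^Dy_iy_j\,dt,\qquad\Gamma_{ij}=\frac1D\int_0^Dy_j\,dM_i,
\]
and $2Q_{ij}=\Gamma_{ij}+\Gamma_{ji}$ for $i\ne j$. The proof of Lemma~\ref{var} applies to any spike train, so $c\le Q_{ii}\le C$.

\paragraph{Their correlations.} Let $\phi(t,t')=\E\,y_i(t)y_i(t')$. Its average on the diagonal is at least $c$. Also $|\phi(t,t')-\phi(t,t)|\le C\,\E|y_i(t')-y_i(t)|\le C|t-t'|$. Its average along $t'=t+x$ is therefore at least $c/2$ whenever $|x|$ is below a small constant. By Jensen's inequality, for $i\ne j$,
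\[
\E Q_{ij}^2=\frac1{D^2}\iint_{[0,D]^2}\phi^2\ge\frac cD .
\]
Given train $j$, the variable $\Gamma_{ij}$ has mean zero, and changes by at most $C/D$ when one $\zeta_{i,k}$ changes. The bounded differences inequality gives $\E\Gamma_{ij}^4\le C/D^2$, and hence $\E Q_{ij}^4\le C/D^2$. By H\"older's inequality,
\[
\E|Q_{ij}|\ge\frac{(\E Q_{ij}^2)^{3/2}}{(\E Q_{ij}^4)^{1/2}}\ge\frac c{\sqrt D},\qquad
\E(\Gamma_{ij})_+=\tfrac12\E|\Gamma_{ij}|\ge\tfrac12\E|Q_{ij}| .
\]
Terms belonging to disjoint pairs of neurons are independent. Thus $N^{-2}\sum_{i\ne j}|Q_{ij}|$ has variance at most $C/(ND)$. Under Eq.~\eqref{deg}, so does $(NK)^{-1}\sum A_{ij}(\Gamma_{ij})_+$. For $N\ge C$, each of the following therefore holds with probability at least $0.9$, the second under Eq.~\eqref{deg}:
\begin{equation}\label{pat}
\lim\R_{\rm cum}\ge\frac c{\sqrt D},\qquad\frac1{NK}\sum_{i,j}A_{ij}(\Gamma_{ij})_+\ge\frac c{\sqrt D}.
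\end{equation}

\paragraph{The inhibition they generate.} For $w\in\mathbb R^N$ with Euclidean norm $|w|$, define a seminorm $[w]$ by
\[
[w]^2=\frac1D\sum_{k=0}^{D-1}\Delta_k(w)^2,\qquad
\Delta_k(w)=\sup_{0\le x\le1}\Big|\sum_jw_j\big(\mathbf 1\{\xi_{j,k}\le x\}-x\big)\Big| .
\]
For the periodic trains we have $|\sum_jw_jM_j|\le\Delta_k(w)$ on $[k,k+1]$, and $y_j(t)=M_j(t)-\int_{-\infty}^te^{t'-t}M_j(t')\,dt'$. Consequently
\begin{equation}\label{fluct}
\frac1D\sum_{k=0}^{D-1}\ \sup_{k\le t\le k+1}\Big|\sum_jw_jy_j(t)\Big|^2\le C[w]^2 .
\end{equation}
After symmetrization, $\Delta_k$ is the largest partial sum, in absolute value, of a Rademacher series ordered by the $\xi_{j,k}$. L\'evy's and Hoeffding's inequalities then give $\E e^{c_1\Delta_k(w)^2}\le2$ for $|w|=1$, with an absolute constant $c_1>0$. In particular $\E[w]^2\le C|w|^2$. Applying Cauchy--Schwarz to the even and odd $k$ gives $\E e^{c_1D[w]^2/2}\le2^{D/2}$ for $|w|=1$.

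Let $\Lambda_i$ be the maximum of $[w]^2$ over unit vectors supported on the presynaptic partners of $i$, or zero if there are none. This sphere has a $1/2$-net of size at most $5^{K_i^{in}}$, and $\Lambda_i$ is at most four times the maximum over the net. Hence $\E e^{c_1D\Lambda_i/8}\le5^{K_i^{in}}2^{D/2}$, which implies
\begin{equation}\label{Lam}
\E\Lambda_i^2\le C(1+K_i^{in}/D)^2 .
\end{equation}

\paragraph{The input.} Given the pattern, start from $\theta_i(0)=V_i(0)=0$. Then $s_i$, $\theta_i$ and the weights, whether fixed or plastic, are determined by the spike times. Let $V_i$ rise linearly from $0$ to $1$ before each spike, and set
\[
u_i=\tau\frac{dV_i}{dt}+V_i-\theta_i+a(s_i)+h_i .
\]
With this input, Eq.~\eqref{V} holds and $J_i>0$ at each prescribed spike, so the network produces the pattern. Every term except $h_i$ is bounded by $C$.

Suppose that the weights eventually stay within $\eta$ of constants $\bar w_{ij}$, and put $\bar w_i=(A_{ij}\bar w_{ij})_j$. Choose the baselines $m_i=\sum_jA_{ij}\bar w_{ij}$. By Eq.~\eqref{fluct}, the squared amplitude of the input is at most
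\begin{equation}\label{amp}
C\Big(1+\av{[\bar w_i]^2}+\eta^2\av{(K_i^{in})^2}\Big).
\end{equation}

\paragraph{Proof of (a).} Take $D=2$ and $\eta=0$. By Markov's inequality, $\av{[\bar w_i]^2}\le Cg^2$ with probability at least $0.9$. Choose a pattern that also satisfies the first inequality of Eq.~\eqref{pat}, and apply Eq.~\eqref{amp}.

\paragraph{Proof of (b) and (c).} Take $D=2\lceil K\rceil$. By Eqs.~\eqref{deg} and \eqref{Lam}, $\E\av{\Lambda_i^2}\le C$. Also
\[
\E\av{\Big(\sum_jA_{ij}\Gamma_{ij}^2\Big)^2}\le\frac{C\av{(K_i^{in})^2}}{D^2}\le C .
\]
By Markov's inequality, we can fix a pattern for which both of these population averages are at most $C$ and both inequalities of Eq.~\eqref{pat} hold. For this pattern and \emph{all} weights on the graph,
\begin{equation}\label{unif}
\av{[\bar w_i]^2}\le\av{\Lambda_i^2}^{1/2}\av{|\bar w_i|^4}^{1/2}\le C\av{|\bar w_i|^4}^{1/2}.
\end{equation}
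With Eq.~\eqref{amp} and $\eta=0$, this proves (c).

For (b), put $\bar w_{ij}=\beta(\Gamma_{ij})_+$, so that $\av{|\bar w_i|^4}\le C$. By periodicity,
\[
B(t)=\beta\int_0^t(s_j\,dM_i-\Gamma_{ij}\,dt')
\]
satisfies $|B|\le B_0=CD$. The function $\tilde w=w_{ij}-B/T$ is continuous and obeys
\[
T\,d\tilde w=(\beta\Gamma_{ij}-w_{ij})\,dt+dL_{ij}.
\]
If $\tilde w>\bar w_{ij}+B_0/T$, then $w_{ij}>0$, so $dL_{ij}=0$ and $T\,d\tilde w\le(\bar w_{ij}+B_0/T-\tilde w)\,dt$. At all times $T\,d\tilde w\ge(\beta\Gamma_{ij}-B_0/T-\tilde w)\,dt$. Together with $w_{ij}\ge0$, these inequalities give
\[
\limsup_{t\to\infty}|w_{ij}-\bar w_{ij}|\le2B_0/T .
\]
For $T\ge K^2$ we may thus take $\eta=C/K$. Eqs.~\eqref{deg}, \eqref{amp} and \eqref{unif} then bound the amplitude by $C$.

Finally, integrate the equation for $\tilde w$. Since $\tilde w$ is bounded and $w_{ij}\ge0$, the lower limit of the time average of $w_{ij}$ is at least $\bar w_{ij}$. The second inequality of Eq.~\eqref{pat} now gives the lower bound on the mean weight. \qed

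\end{document}
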